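# When Taylor Memory Misleads Continual Federated Learning: An Exact Window of Local Work

Claude

*Autonomous unpublished manuscript*

## Abstract

In the algorithm CFL-R of Guo, Lin and Tang, each client remembers its past losses through second-order Taylor expansions taken at its own local iterates. Existing guarantees either assume that this loses no information or carry an error floor. We ask whether the information loss can make CFL-R converge to a wrong model when all clients are $L$-smooth, $\mu$-strongly convex and share one minimizer. It can, and we give an exact criterion in terms of the local step size $\eta$ and the number $K$ of local steps. For $K=1$ the threshold is $\eta=4\sqrt{\mu L}/(L+\mu)^2$. For large $\kappa=L/\mu$, wrong limits appear when $\eta(K+1)L$ passes $8/\sqrt\kappa$ and disappear again when $\eta K\mu$ passes $\ln(9/8)$. Inside this window, two clients in the plane suffice, and the wrong limit attracts an open set of initial models. On both sides of the window we prove global convergence, under conditions that are sharp up to logarithmic factors in fixed dimension. Pooling the memories closes the window.

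## 1. Introduction

Continual Federated Learning (CFL) trains one model on clients whose data change over time and cannot be kept. Guo et al. (2021a) propose CFL-R for this setting. At the end of a round, each client records the gradient and Hessian of its loss at its final local iterate, which we call its *anchor*. In later rounds it runs local gradient descent on the average of its current loss and its recorded Taylor models. The gradient error of these models is the *information loss*.

The convergence theorems for CFL-R set the information loss to zero. For a single learner this is plausible in the long run. If the iterates converge, the anchors converge to the same point, and the memory becomes accurate there. In a federation, however, each memory becomes accurate at its own anchor, which need not be the server model. This leads to our question.

> *If all clients agree on the best model, can CFL-R converge to a different one?*

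FedAvg cannot, since it is a contraction that fixes the common minimizer. CFL-R can, because its errors can sustain themselves. Each memory sends its client back to the anchor at which that memory is confirmed, and the clients' displacements cancel at the server. This needs an intermediate amount of local work.

**Contribution.** With no assumption on the information loss, we

- derive the equation satisfied by the limits of CFL-R;
- give a closed-form criterion for wrong limits, for every $K$ and every $\eta<1/L$;
- find the exact worst-case distance of a limit when the clients' minimizers differ;
- prove global convergence on both sides of the window, and for all $\eta<1/L$ and all $K$ when the memories are pooled;
- exhibit a squared-hinge problem on which CFL-R converges back to its initial model.

## 2. Related Work

Quadratic memories are a standard tool in continual learning (Kirkpatrick et al., 2017). Yin et al. (2020) treat them as Taylor approximations. They prove convergence up to an approximation error and show that a single step can point uphill. Guo et al. (2021a) carry the method to federated learning. Their extended paper (Guo et al., 2021b) assumes a uniform bound on the information loss and proves convergence up to an error floor. These results do not decide whether an error persists when the algorithm generates its own anchors. With a single memory, related incremental and stochastic Newton methods converge to the true minimizer (Gürbüzbalaban et al., 2015; Boyer & Godichon-Baggioni, 2020).

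Local steps are known to bias the fixed point of FedAvg (McMahan et al., 2017); see Pathak & Wainwright (2020), Charles & Konečný (2021), and the exact worst-case analysis of Wang (2026). That bias vanishes when the clients share a minimizer. The error studied here does not.

Our proofs borrow four ideas. Lemma A.1 is a case of the bound of Strang (1962) on Jordan products. Prescribing derivatives along a trajectory is an established way to build counterexamples (Mascarenhas, 2013; Bolte & Pauwels, 2020). We separate fast and slow variables as in Borkar (1997). One Lyapunov function starts from the penalized objective of Hanzely & Richtárik (2020).

## 3. Continual Federated Learning Framework

### 3.1. Scenario

We work in scenario S2 of Guo et al. (2021a), in which the same $N$ clients take part in every round. As in their experiments, round drift is additive: the loss of client $i$ in round $t$ is
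$$f_{t,i}(x)=f_i(x)+\langle\xi_{t,i},x\rangle,\qquad x\in\mathbb R^n .$$
Gradients and Hessians of $f_{t,i}$ are exact. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.2. Formulation

We study Exact CFL-R (their Algorithm 2) with server step size one. In round $t\ge1$, client $i$ starts from the server model $x_0=w_{t-1}$ and takes $K$ steps
$$x_{k+1}=x_k-\frac\eta t\Big[\nabla f_{t,i}(x_k)+\sum_{\tau<t}\big(\nabla f_{\tau,i}(a_{\tau,i})+H_{\tau,i}(x_k-a_{\tau,i})\big)\Big].\tag{1}$$
Its anchor is $a_{t,i}=x_K$, and it stores $H_{t,i}=\nabla^2f_i(a_{t,i})$. The server sets $w_t=\frac1N\sum_i a_{t,i}$.

**Definition 3.1 (Limit).** A run *settles at* $w$ if each sequence $(a_{t,i})_t$ converges to some $a_i$, and $w=\frac1N\sum_i a_i$.

### 3.3. Assumptions

**Assumption 1 (Curvature).** Fix $0<\mu<L$ and let $\kappa=L/\mu$. Each $f_i$ is $C^2$, with Hessians in the set $\mathcal M$ of symmetric matrices with spectrum in $[\mu,L]$. Its minimizer is $x_i^\star$.

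**Assumption 2 (Local work).** $0<\eta<1/L$ and $K\ge1$. We put $q=(1-\eta\mu)^K<1$.

**Assumption 3 (Round drift averages out).** $\zeta_{t,i}:=\frac1t\sum_{\tau\le t}\xi_{\tau,i}\to0$.

Assumption 3 holds almost surely for independent centered drifts of bounded variance. If the information loss were zero, (1) would be FedAvg with the vanishing gradient error $\zeta_{t,i}$. It would then converge to a common minimizer whenever one exists.

The local solver enters our results through the function
$$\Phi(h)=\frac{h}{(1-\eta h)^{-K}-1},\qquad \Phi(0)=\frac1{\eta K}.$$
Its reciprocal is a power series with positive coefficients, so $\Phi$ is positive and strictly decreasing on $[0,L]$. We apply $\Phi$ to symmetric matrices through their eigenvalues.

**Lemma 3.2 (Limit equation).** *If a run settles at $w$, then for every $i$,*
$$\nabla f_i(a_i)=\Phi\big(\nabla^2f_i(a_i)\big)\,(w-a_i).\tag{2}$$

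The proof is in Appendix B.1.

## 4. Theoretical results

### 4.1. Limits of CFL-R

Put $M=\Phi(\mu)$, $m=\Phi(L)$, and
$$\boxed{\ \Theta=\frac{(L+\mu)^2\,(M-m)^2}{4\mu L\,(M+m)\,(M+m+2L+2\mu)}\ }$$
Let $\alpha$ be the largest angle between $d$ and $(I+A^{-1}\Phi(H))d$, over $d\ne0$ and $A,H\in\mathcal M$.

**Theorem 4.1 (Exact criterion for wrong limits).**

*(1) Suppose $\Theta<1$. Then $\alpha<\pi/2$. If all $x_i^\star$ lie within distance $R$ of a point $o$, every run that settles at $w$ satisfies*
$$|w-o|\le R/\cos\alpha .$$
*In particular, a common minimizer is the only possible limit. For $n\ge2$, the factor $1/\cos\alpha$ cannot be improved, even with two clients.*

*(2) Suppose $\Theta>1$. Then there are two $C^\infty$ clients on $\mathbb R^2$ that satisfy Assumption 1 and are both minimized at $0$, a point $w\ne0$, a nonempty open set $U$, and $\delta>0$ with the following property. Every run with $w_0\in U$ and $\sup_{t,i}|\zeta_{t,i}|\le\delta$ settles at $w$.*

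The proof is in Appendices B.2 and B.3. The runs in part (2) start with empty memory, and they include runs with no round drift at all.

**Corollary 4.2 (The window).** *For $K=1$,*
$$\Theta>1\iff \eta>\frac{4\sqrt{\mu L}}{(L+\mu)^2}.$$
*For each $\varepsilon>0$ there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all $\eta<1/L$ and all $K$:*

- *$\Theta>1$ if $\eta(K+1)L\ge(8+\varepsilon)/\sqrt\kappa$ and $\eta K\mu\le\ln\frac98-\varepsilon$;*
- *$\Theta<1$ if $\eta(K+1)L\le(8-\varepsilon)/\sqrt\kappa$ or $\eta K\mu\ge\ln\frac98+\varepsilon$.*

For example, with $\kappa=100$ and $\eta=1/(10L)$, $\Theta$ rises through $1$ between $K=10$ and $K=11$. It falls through $1$ between $K=114$ and $K=115$.

**Remark 4.3.** Equation (2) excludes wrong limits when $N=1$ or $n=1$, so part (2) uses the fewest possible clients and dimensions. Its functions are quadratic outside a compact set and thus have Lipschitz Hessians. Replacing $f_i$ by $s^2f_i(\cdot/s)$ multiplies $w$, $U$ and $\delta$ by $s$, and divides that Lipschitz constant by $s$. Hence the failure occurs with an arbitrarily small Hessian Lipschitz constant. For any given random drift satisfying Assumption 3, it occurs with probability arbitrarily close to one.

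### 4.2. Convergence outside the window

Theorem 4.1(1) concerns runs that settle. Somewhat further from the window, all runs do.

**Theorem 4.4 (Global convergence).** *There are absolute constants $c,C>0$ with the following property. Suppose the clients share a minimizer $x^\star$, and*
$$\eta KL\le\frac{c}{\sqrt{\kappa\, n\ln(e\kappa)}}\qquad\text{or}\qquad \eta K\mu\ge C\ln(e\kappa).$$
*Then, for every $N$ and every initial model, the run settles at $x^\star$.*

The proof is in Appendices B.5 and B.6. By Corollary 4.2, for fixed $n\ge2$ the first condition is sharp up to a factor $O(\sqrt{\ln\kappa})$. The second is sharp up to a factor $O(\ln\kappa)$.

### 4.3. Connection with prior work

**Table 1: Guarantees for Taylor memory.**

| Work | Treatment of the information loss | Conclusion |
|---|---|---|
| Yin et al. (2020) | Bounded through distances to the anchors | Error floor, one learner |
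| Guo et al. (2021a) | Assumed zero | Convergence rates |
| Guo et al. (2021b) | Assumed uniformly bounded | Rates up to an error floor |
| Theorem 4.1 | No assumption | Exact criterion for wrong limits |
| Theorems 4.4 and 5.1 | No assumption | Convergence with no floor |

Theorem 4.1 does not contradict the earlier theorems, whose hypotheses differ. It does qualify the finding of Guo et al. (2021a, Appendix C.1) that CFL-R tolerates larger step sizes than FedAvg. Their experiments use quadratic losses, for which the information loss is zero. For general strongly convex losses and $K=1$, CFL-R can fail at a step size of about $4/(L\sqrt\kappa)$, while FedAvg converges for all $\eta<2/L$.

## 5. A Practical Repair of CFL-R

The server already holds every client's memory. In *pooled CFL-R*, it replaces the sum over $\tau<t$ in (1) by the average of these sums over all clients. Communication is unchanged. Sharing curvature between clients is an existing idea (Shoham et al., 2019).

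**Theorem 5.1 (Pooling closes the window).** *Under Assumptions 1–3, with arbitrary minimizers $x_i^\star$, every run of pooled CFL-R settles at the minimizer of $f=\frac1N\sum_if_i$.*

The proof is in Appendix B.7.

## 6. An Explicit Example

The general construction reaches its wrong limit from a distant initial model. The following example uses ordinary losses, and on it CFL-R makes no progress at all. Let $K=1$, $\xi\equiv0$ and $5\sqrt\mu\le\eta<1/4$. Consider the two clients
$$f_\pm(x,y)=\frac\mu2(x^2+y^2)+\frac12(\sqrt\mu\,x\pm y)^2+\frac12(x\mp y-1)_+^2 .$$
Both are $\mu$-strongly convex and $4$-smooth, and both have zero loss at the origin. They are twice differentiable at every point the run visits.

**Proposition 6.1.** *Started at $w_0=(1/(1+2\mu),\,0)$, CFL-R settles at $w_0$.*

*Proof.* By symmetry, $w_t=(1-s_t,0)$. We show by induction that $0<s_t\le4\mu$ and that each client's hinge is active at its anchors.

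Put $\pi_t=t/(t+1)$. The hinge is inactive at $w_t$, but it is active in all $t$ stored models. So in round $t+1$, client $+$ steps against the vector
$$\big(2\mu(1-s_t)-\pi_ts_t,\ \ \sqrt\mu(1-s_t)+\pi_ts_t\big).$$
This gives $s_{t+1}=(1-2\eta\mu-\eta\pi_t)s_t+2\eta\mu$. Since $s_0\le2\mu$, and $\pi_t\ge\frac12$ for $t\ge1$, we get $0<s_{t+1}\le4\mu$.

At the new anchor, the argument of the hinge is at least $\eta\sqrt\mu(1-4\mu)-4\mu$. This is positive because $\eta\ge5\sqrt\mu$ and $\mu<1/400$, which completes the induction. Finally, $\pi_t\to1$ gives $s_t\to2\mu/(1+2\mu)=s_0$. ∎

Each local step violates a margin that the server model satisfies. The Taylor model then turns the one-sided penalty into a two-sided one, which holds the server near the margin. FedAvg on this instance is gradient descent and converges linearly to the origin.

## 7. Conclusion

Taylor memories anchored at local iterates can make agreeing clients converge to a wrong model. The quantity $\Theta$ decides when this is possible, and pooling the memories prevents it. We have not treated the boundary $\Theta=1$. We also do not know whether every run settles whenever $\Theta<1$.

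## A. Techniques

Write $\mathcal M^\circ$ for the symmetric matrices with spectrum in $(\mu,L)$.

**Lemma A.1 (Jordan product bound; Strang, 1962).** *For $A,H\in\mathcal M$ and $|d|=1$,*
$$\langle d,(I+A^{-1}\Phi(H))d\rangle\ \ge\ \gamma:=(1-\Theta)\,\frac{M+m+2L+2\mu}{2(L+\mu)} .$$
*If $\Theta>1$, equality is attained in dimension two.*

*Proof.* As $X$ ranges over symmetric matrices with spectrum in $[l,u]$, the vector $Xd$ ranges over the ball with center $\frac{u+l}2d$ and radius $\frac{u-l}2|d|$. Boundary points are attained by $\frac{u+l}2I$ plus $\frac{u-l}2$ times a reflection.

Let $g=\Phi(H)d$ and $s=|g|$. Let $c$ and $r$ be the center and radius of $[1/L,1/\mu]$. The two ball conditions give
$$\langle g,d\rangle\ge\frac{s^2+mM}{m+M},\qquad\langle d,A^{-1}g\rangle\ge c\langle g,d\rangle-rs .$$
The resulting quadratic in $s$ is smallest at $s_*=r(m+M)/(2c)$. Hence the inner product in the lemma is at least
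$$1+\frac{c\,(mM-s_*^2)}{m+M}=1+\frac{M+m}{2(L+\mu)}-\frac{(L+\mu)(M-m)^2}{8\mu L(M+m)}=\gamma .$$

If $\gamma<0$, then $s_*^2>mM$, so $m<s_*<M$. In the plane, choose $g$ of norm $s_*$ on the boundary of its ball. Some $H\in\mathcal M$ produces this $g$, because $\Phi$ maps $[\mu,L]$ onto $[m,M]$. Then choose $A$ with $A^{-1}g=cg-rs_*d$. Both inequalities become equalities. ∎

**Lemma A.2 (Changing a Hessian).** *Let $g$ be $C^\infty$ with all Hessians in $\mathcal M^\circ$. Let $h$ be a quadratic with Hessian in $\mathcal M^\circ$ that has the same value and gradient as $g$ at $z$. For every $r>0$ there is a $C^\infty$ function $\tilde g$, with all Hessians in $\mathcal M^\circ$, that equals $h$ near $z$ and equals $g$ outside $B(z,r)$. It satisfies $|\nabla\tilde g-\nabla g|\le Lr$. If $g$ is quadratic and $r$ is large enough, we can require $\tilde g=h$ on any prescribed bounded set.*

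*Proof.* Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
$$\chi(x)=\chi_0\big(\varepsilon\ln(|x-z|/r)\big),\qquad\tilde g=g+\chi\,(h-g).$$
For $j=1,2$, the $j$-th derivative of $\chi$ is $O(\varepsilon|x-z|^{-j})$. On the ball, $h-g=O(|x-z|^2)$ and $\nabla(h-g)=O(|x-z|)$. Thus
$$\nabla^2\tilde g=(1-\chi)\nabla^2g+\chi\nabla^2h+O(\varepsilon),$$
which lies in $\mathcal M^\circ$ for small $\varepsilon$, by compactness. Integrating $\nabla^2\tilde g-\nabla^2g$ from $z$ gives the gradient bound. For quadratic $g$, the choice of $\varepsilon$ does not depend on $r$, and $\tilde g=h$ on $B(z,re^{-1/\varepsilon})$. ∎

**Frozen memory.** Summarize the memory of client $i$ by
$$S_{t,i}=\frac1t\sum_{\tau\le t}H_{\tau,i}\in\mathcal M,\qquad b_{t,i}=\frac1t\sum_{\tau\le t}\big(\nabla f_i(a_{\tau,i})-H_{\tau,i}a_{\tau,i}\big).$$
In round $t+1$, a local step is $x\mapsto x-\eta(S_{t,i}x+b_{t,i}+e)$, where
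$$e=\frac{\nabla f_i(x)-S_{t,i}x-b_{t,i}}{t+1}+\zeta_{t+1,i}.\tag{3}$$
Let $J(h)=\eta\sum_{k<K}(1-\eta h)^k$, so that $\Phi(h)=1/J(h)-h$. With memory $(S_i,b_i)$ and $e=0$, the $K$ steps give the map
$$P_i(w)=w-J(S_i)(S_iw+b_i).$$
It is $q$-Lipschitz. With the memory of round $t$, the true anchor satisfies
$$|a_{t+1,i}-P_i(w_t)|\le\eta K\max|e|,\tag{4}$$
where the maximum is over the $K$ steps. Rearranging the definition of $P_i$ gives
$$a_i=P_i(w)\iff S_ia_i+b_i=\Phi(S_i)(w-a_i).\tag{5}$$

When the index $i$ is dropped, vectors are stacked and matrices are block diagonal. Let $\Pi$ be the orthogonal projection that subtracts the mean over clients. The contraction $\frac1N\sum_iP_i$ has a unique fixed point $\hat w$. By (5), the vector $\hat a=(P_i(\hat w))_i$ is the unique solution of
$$(S+\Phi(S)\Pi)\,\hat a+b=0.\tag{6}$$
So $\hat a$ is an invertible linear function of $b$ that depends smoothly on $S\in\mathcal M^N$.

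## B. Limits and convergence of CFL-R

Unless called absolute, constants may depend on $\mu,L,\eta,K,N,n$ and on the fixed configuration under discussion. They never depend on time.

### B.1. Proof of Lemma 3.2

By continuity and Cesàro averaging, $S_{t,i}\to H_i:=\nabla^2f_i(a_i)$ and $b_{t,i}\to\nabla f_i(a_i)-H_ia_i$. The local iterates are bounded, so the errors (3) tend to zero. By (4), $a_i=P_i(w)$ for the limiting memory. Now (5) is (2). ∎

### B.2. Reaching a prescribed limit

**Lemma B.1 (Realization).** *Let $A_i,H_i\in\mathcal M^\circ$, points $a_i\ne x_i^\star$, and $w=\frac1N\sum_ia_i$ satisfy*
$$A_i(a_i-x_i^\star)=\Phi(H_i)(w-a_i)\quad\text{for all }i.$$
*Then there are $C^\infty$ functions $f_i$ that satisfy Assumption 1, have minimizers $x_i^\star$, and are quadratic outside a compact set, with the following property. For all $w_0$ in a nonempty open set, and all drifts with $\sup_t|\zeta_t|$ small enough, the run settles at $w$.*

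*Proof.* **Step 1: base functions.** Start from $\frac12(x-x_i^\star)^\top H_i(x-x_i^\star)$. By Lemma A.2, change it to $\frac12(x-x_i^\star)^\top A_i(x-x_i^\star)$ on a ball around $x_i^\star$ that contains $a_i$ in its interior. Then change the Hessian to $H_i$ near $a_i$, inside a ball that excludes $x_i^\star$. Call the result $g_i$.

For some $C_0,\rho>0$, the map $r_i(x)=\nabla g_i(x)-H_ix$ satisfies
$$|r_i|\le C_0\ \text{everywhere},\qquad r_i=b_i^*:=A_i(a_i-x_i^\star)-H_ia_i\ \text{ on }\bar B(a_i,\rho).$$
By (5), $P_i(w)=a_i$ for the memory $(H_i,b_i^*)$.

**Step 2: a trap.** Consider any $f_i$ satisfying Assumption 1 that equal $g_i$ on $\bar B(a_i,\rho)$ and have $|\nabla f_i-\nabla g_i|\le1$. While $w_t$, $b_t$ and $\zeta_{t+1}$ lie in a fixed bounded set, (3) and (4) give
$$|a_{t+1,i}-a_i|\le q|w_t-w|+C\big(\|S_t-H\|+|b_t-b^*|+1/t+|\zeta_{t+1}|\big).\tag{7}$$
The constant $C$ is uniform over such $f_i$.

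Take $C$ for the set where $|w_t-w|\le\rho$, $|b_t-b^*|\le1$ and $|\zeta_{t+1}|\le1$. Choose $\delta_1\in(0,1)$ with $3C\delta_1\le(1-q)\rho/2$. Suppose that $\sup_t|\zeta_t|\le\delta_1$ and that, at some time $t\ge1/\delta_1$,
$$|w_t-w|<\rho/2,\qquad\|S_t-H\|+|b_t-b^*|<\delta_1.\tag{8}$$
By (7), every new anchor lies within $\rho/2$ of $a_i$. The newly stored pair is then exactly $(H,b^*)$, so the memory error is multiplied by $t/(t+1)$. Thus (8) persists and the memory error tends to zero. Averaging (7) over $i$ gives $w_t\to w$, and then (7) gives $a_{t,i}\to a_i$.

**Step 3: steering the memory.** Fix a large integer $T$ and any $w_0$ with $|w_0|=T^2$. We define an auxiliary run of $T$ rounds without drift. It uses the gradients of $g_i$, but its stored matrices are prescribed.

The first anchor does not depend on these matrices. It equals $G_iw_0+O(1)$, where $G_i=(I-\eta H_i)^K$ is invertible. So $|a_{1,i}|\ge cT^2$. For $|\beta_i|\le2C_0T$, and with $z=a_{1,i}$, define the symmetric matrix
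$$D_i=\frac{\beta_iz^\top+z\beta_i^\top}{|z|^2}-\frac{\langle\beta_i,z\rangle\, zz^\top}{|z|^4}.$$
Then $D_ia_{1,i}=\beta_i$ and $\|D_i\|=O(1/T)$. Store $H_i-D_i\in\mathcal M^\circ$ in round one and $H_i$ in every later round. This gives
$$S_{t,i}=H_i-D_i/t,\qquad t\,b_{t,i}=\beta_i+\sum_{\tau\le t}r_i(a_{\tau,i}).\tag{9}$$

The anchors depend continuously on $\beta$. The map
$$\beta\mapsto\Big(Tb_i^*-\sum_{\tau\le T}r_i(a_{\tau,i}(\beta))\Big)_i$$
sends the product of the balls $|\beta_i|\le2C_0T$ into itself. By Brouwer's theorem it has a fixed point. For that $\beta$, we have $b_T=b^*$.

**Step 4: the auxiliary run enters the trap.** By (9), a local step in round $t$ at a point $|x|\le T^2$ has the form
$$x\mapsto(I-\eta H_i)x+O(T/t).$$
For large $T$, all iterates therefore stay in the ball of radius $T^2$, and
$$a_{t,i}=G_iw_{t-1}+O(T/t),\qquad|w_t|\le q|w_{t-1}|+O(T/t).$$
We draw two consequences.

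First, $|w_t|\le qT^2+O(T)$ for $t\ge1$. Hence $|a_{t+1,i}-a_{1,i}|\ge c(1-q)T^2-O(T)>0$, so no later anchor of a client equals its first one.

Second, $w_t=O(1)$ for $T/2\le t\le T$. On this range, (9) and $b_T=b^*$ give $|b_t-b^*|=O((T-t)/T)$. The derivation of (7) also applies to the auxiliary run, so for $T/2\le t<T$,
$$|w_{t+1}-w|\le q|w_t-w|+O\big((T-t+1)/T\big).$$
Iterating gives $|w_T-w|=O(1/T)$. Thus (8) holds at time $T$ when $T$ is large.

**Step 5: making the auxiliary run real.** There are finitely many anchors at which $\nabla^2g_i$ differs from the prescribed matrix. They lie outside $\bar B(a_i,\rho)$, and by Step 4 no point has two different prescriptions.

Apply Lemma A.2 at each of them. Use disjoint balls of radius at most $1/L$ that avoid $\bar B(a_i,\rho)$. Take them so small that, apart from their centers, they contain neither $x_i^\star$ nor any point queried in the auxiliary run.

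The resulting $f_i$ have the prescribed Hessians at the anchors. Their gradients agree with those of $g_i$ at $x_i^\star$ and at all queried points. So the true run on the $f_i$ coincides with the auxiliary run for $T$ rounds.

The state at time $T$ is continuous in $(w_0,\zeta_1,\dots,\zeta_T)$, and (8) is an open condition. Step 2 completes the proof. ∎

### B.3. Proof of Theorem 4.1

**Part (1), upper bound.** Lemma A.1 and compactness give $\alpha<\pi/2$. Take $o=0$. Write $\nabla f_i(a_i)=A_i(a_i-x_i^\star)$, where $A_i\in\mathcal M$ is the Hessian averaged along the segment. With $d_i=w-a_i$ and $H_i=\nabla^2f_i(a_i)$, equation (2) becomes
$$w-x_i^\star=(I+A_i^{-1}\Phi(H_i))\,d_i .$$
Since $\sum_id_i=0$, some $i$ has $\langle d_i,w\rangle\le0$. If $d_i=0$, then $w=x_i^\star$ and we are done. Otherwise $w-x_i^\star$ lies in the cone of half-angle $\alpha$ around $d_i$. This cone is at distance at least $|w|\cos\alpha$ from $w$. Therefore $R\ge|x_i^\star|\ge|w|\cos\alpha$.

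**A two-client configuration.** Take $A,H\in\mathcal M^\circ$, $d\ne0$ and $w\perp d$, and let $v=(I+A^{-1}\Phi(H))d$. Give client 1 the data
$$A_1=A,\quad H_1=H,\quad a_1=w-d,\quad x_1^\star=w-v .$$
Let client 2 be its mirror image in the hyperplane $d^\perp$. The anchors average to $w$, and $a_1-x_1^\star=A^{-1}\Phi(H)d\ne0$. So Lemma B.1 applies, and both minimizers have norm $|w-v|$.

**Part (1), sharpness.** For $n\ge2$ we have $\alpha>0$. Choose $A,H\in\mathcal M^\circ$ and $d$ so that the angle $\alpha'>0$ between $d$ and $v$ is arbitrarily close to $\alpha$. In the plane of $d$ and $v$, choose $w\perp d$ whose orthogonal projection onto the line of $v$ is $v$. Then $|w-v|=|w|\cos\alpha'$.

**Part (2).** Lemma A.1 gives $A,H\in\mathcal M$ and $d\in\mathbb R^2$ with $\langle d,v\rangle<0$. Move both matrices linearly to $\frac{L+\mu}2I$, where $\langle d,v\rangle>0$. At some intermediate point $\langle d,v\rangle=0$, and there both matrices lie in $\mathcal M^\circ$. Also $v\ne0$, because $A^{-1}\Phi(H)$ has positive eigenvalues. Choose $w=v$. Both minimizers are then $0$. ∎

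### B.4. Proof of Corollary 4.2

For $K=1$, $\Phi(h)=1/\eta-h$. Then $\Theta>1$ reads
$$(L+\mu)^2(L-\mu)^2>4\mu L\big(4/\eta^2-(L+\mu)^2\big),$$
which is $(L+\mu)^4>16\mu L/\eta^2$.

For the second claim, normalize $L=1$. It suffices to consider sequences with $\kappa\to\infty$ along which $\theta=\eta K$ and $x=\eta K\mu$ converge in $[0,\infty]$. We always have $m\le1/(e^\theta-1)$.

- If $\theta\to0$, expanding $J$ gives $\Phi(h)=\frac1\theta-\frac{K+1}{2K}h+O(\theta)$ on $[0,1]$. Hence $\Theta\sim\kappa\,\eta^2(K+1)^2/64$.
- If $\theta\to\theta_0\in(0,\infty)$, then $M\to1/\theta_0$ and $M-m$ stays bounded away from zero. Hence $\Theta\to\infty$.
- If $\theta\to\infty$ and $x$ is bounded, then $M\sim\mu/(e^x-1)\asymp1/\theta$ and $m=o(M)$. Hence $\Theta\sim1/(8(e^x-1))$.
- If $x\to\infty$, then $\Theta\le(1+\mu)M/(8\mu)\to0$.

Each case agrees with the claim. ∎

### B.5. Reduction to the memory dynamics

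Translate the common minimizer to $0$, and put $F(a)=\sum_i(f_i(a_i)-f_i(0))$. For any $H\in\mathcal M^N$, a dot denotes the derivative along the vector field
$$\dot S=H-S,\qquad\dot b=\nabla F(\hat a)-H\hat a-b .$$

**Lemma B.2 (Lyapunov criterion).** *Let $W(S,b)=F(\hat a)+b^\top\Gamma(S)b$, where $\Gamma$ is smooth and positive semidefinite. Suppose there is $c>0$ such that $\dot W\le-cW$ for all $S,H\in\mathcal M^N$ and all $b$. Then every run settles at $0$.*

*Proof.* By (6), $W\asymp|b|^2$ and $|\nabla_bW|\le C|b|$. The remainder in the first-order expansion of $W$ is at most $C(|\delta b|+|b|\,\|\delta S\|)^2$.

Put $y_t=|w_t-\hat w_t|$, $z_t=|b_t|$ and $\varepsilon_t=|\zeta_{t+1}|$. The local iterates of round $t+1$ are $O(y_t+z_t+\varepsilon_t)$. So (3) and (4) give
$$|a_{t+1}-\hat a_t|\le C(y_t+z_t/t+\varepsilon_t),\qquad|w_{t+1}-\hat w_t|\le qy_t+C\big((y_t+z_t)/t+\varepsilon_t\big).$$
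With $H=H_{t+1}$, the memory increments are
$$\delta S=\frac{\dot S}{t+1},\qquad\delta b=\frac{\dot b+O(|a_{t+1}-\hat a_t|)}{t+1}.$$
In particular, $|\hat w_{t+1}-\hat w_t|\le C(y_t+z_t+\varepsilon_t)/t$. By Young's inequality, there are $q_1<1$ and $c_1,C_1>0$ such that, for large $t$,
$$y_{t+1}^2\le q_1y_t^2+C(z_t^2/t^2+\varepsilon_t^2),\qquad W_{t+1}\le\Big(1-\frac{c_1}t\Big)W_t+\frac{C_1}t(y_t^2+\varepsilon_t^2).$$

Set $Z_t=W_t+\frac{2C_1}{1-q_1}\cdot\frac{y_t^2}{t}$. For some $c_2>0$ and all large $t$,
$$Z_{t+1}\le(1-c_2/t)Z_t+C\varepsilon_t^2/t.$$
Since $\varepsilon_t\to0$ and $\sum1/t=\infty$, we get $Z_t\to0$. Hence $z_t\to0$, then $y_t\to0$, and finally $a_t\to0$. ∎

### B.6. Proof of Theorem 4.4

Write $a=\hat a$, $\Phi=\Phi(S)$ and $p=Sa+b=-\Phi\Pi a$. Differentiating both expressions for $p$ gives
$$\dot p=S\dot a+\nabla F(a)-p,\qquad(S+\Phi\Pi)\dot a=-\nabla F(a)-(\Phi+\dot\Phi)\Pi a.\tag{10}$$
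In each regime we verify the hypothesis of Lemma B.2.

**Much local work.** Let $x=\eta K\mu\ge1$ and $G=(I-\eta S)^K$. Then $\|G\|\le q\le e^{-x}$, and
$$\|\dot G\|\le\eta K(L-\mu)(1-\eta\mu)^{K-1}\le\kappa xq .$$
Since $\Phi=S((I-G)^{-1}-I)$, both $\|\Phi\|$ and $\|\dot\Phi\|$ are at most $\varepsilon:=6L\kappa xe^{-x}$. If $x\ge C\ln(e\kappa)$ for a large absolute $C$, then $\varepsilon\le\mu^2/(12L)$.

We have $|a|\le|\nabla F|/\mu$, so (10) gives $|\dot a|\le4|\nabla F|/\mu$. Using (10) again, $|S\dot a+\nabla F|\le6\varepsilon|\nabla F|/\mu$. Therefore
$$\dot F\le-\Big(\frac1L-\frac{6\varepsilon}{\mu^2}\Big)|\nabla F|^2\le-F/\kappa .$$
Take $W=F$.

**Little local work.** Let $\lambda=1/(\eta K)$ and $\theta=L/\lambda\le1/4$. Define
$$V=F(a)+\tfrac\lambda2|\Pi a|^2,\qquad Q=S+\lambda\Pi,\qquad E=\lambda I-\Phi,\qquad u=(E+\dot E)\Pi a .$$
Then (10) reads $(Q-E\Pi)\dot a=-\nabla V+u$.

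*Step 1: descent of $V$.* We have $\lambda-h\le\Phi(h)\le\lambda$. So $0\preceq E\preceq S$, and $E$ commutes with $S$. It follows that $\|S^{-1/2}E\|\le\sqrt L$ and
$$\|Q^{-1/2}E\Pi Q^{-1/2}\|\le\sqrt\theta\le\tfrac12 .$$
Put $\mathcal D=\dot a^\top Q\dot a$ and $\nu=|S^{-1/2}u|$. Then
$$\dot V\le-\tfrac12\mathcal D+\nu\sqrt{\mathcal D}\le-\tfrac14\mathcal D+\nu^2,\qquad|Q^{-1/2}\nabla V|\le\tfrac32\sqrt{\mathcal D}+\nu .$$
Since $\nabla^2V\succeq Q/\kappa$ and $\min V=0$, we also have $|Q^{-1/2}\nabla V|^2\ge2V/\kappa$. Hence $V/\kappa\le3\mathcal D+\nu^2$, and
$$\dot V\le-\frac{\mathcal D}8-\frac V{24\kappa}+2\nu^2.\tag{11}$$

*Step 2: the size of $\nu$.* Let $\tau_i=\operatorname{tr}(S_i^{-1}H_i)$. Then $\|S_i^{-1/2}\dot S_i\|\le\sqrt L(1+\sqrt{\tau_i})$. With $J=J(S)$, we have $\|J^{-1}\|\le2\lambda$ and
$$\dot E=\dot S+J^{-1}\dot JJ^{-1},\qquad\dot J=-\eta^2\sum_{j+l\le K-2}(I-\eta S)^j\,\dot S\,(I-\eta S)^l .$$
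The sum has at most $K^2/2$ terms, and every factor other than $\dot S$ commutes with $S$. Thus $\|S_i^{-1/2}\dot E_i\|\le3\sqrt L(1+\sqrt{\tau_i})$. Also $|(\Pi a)_i|\le2|p_i|/\lambda$. For an absolute constant $C_2$, we obtain
$$\nu^2\le\frac{C_2\theta^2}L\,Y,\qquad Y:=\sum_i(1+\tau_i)|p_i|^2.\tag{12}$$

*Step 3: absorbing $Y$.* Put $\sigma=1/(2n\ln(e\kappa))$ and $\omega_i=\det(S_i/\mu)^{-\sigma}$. Then $\omega_i\in[\frac12,1]$ and $\dot\omega_i=-\sigma(\tau_i-n)\omega_i$. By (10),
$$2\langle p_i,\dot p_i\rangle\le-|p_i|^2+2|S_i\dot a_i|^2+2|\nabla f_i(a_i)|^2 .$$
Moreover $|S\dot a|^2\le L\mathcal D$, $|\nabla F|^2\le2LV$ and $\sigma n\le\frac12$. So $X=\sum_i\omega_i|p_i|^2$ satisfies
$$\dot X\le-\frac\sigma2Y+2L\mathcal D+4LV.\tag{13}$$

Take $W=V+X/(192\kappa L)$. Combining (11)–(13) gives
$$\dot W\le-\frac V{48\kappa}-\Big(\frac\sigma{384\kappa}-2C_2\theta^2\Big)\frac YL .$$
For a small enough absolute $c$, the first hypothesis of the theorem makes the bracket at least $\sigma/(768\kappa)$. Since $Y\ge X$, Lemma B.2 applies. ∎

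### B.7. Proof of Theorem 5.1

Translate the minimizer of $f$ to $0$. Let $(S_t,b_t)$ now denote the memory averaged over clients. All clients have the same frozen map, so all frozen anchors equal $\hat a=-S^{-1}b$.

A local step has the form (3), except that $\zeta_{t+1,i}$ is replaced by
$$\frac{1}{t+1}\Big(\frac tN\sum_j\zeta_{t,j}+\xi_{t+1,i}\Big).$$
This tends to zero by Assumption 3. Let $\varepsilon_t$ be its largest norm over $i$, plus $\max_i|\nabla f_i(0)|/t$.

The memory increments are those of Lemma B.2 for the single function $f$, with $H=\frac1N\sum_iH_{t+1,i}$ and an error $O(\max_i|a_{t+1,i}-\hat a_t|)$ in $\dot b$. So all estimates in the proof of that lemma hold for the one-client vector field.

For this field $\Pi=0$, and (10) becomes $S\dot a=-\nabla f(a)$. Hence $W=f(\hat a)-f(0)$ satisfies $\dot W\le-|\nabla f(\hat a)|^2/L\le-2W/\kappa$. All anchors therefore converge to $0$. ∎
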